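# Linear Differential Laws and the Hyperarithmetic Hierarchy

Claude

*Autonomous unpublished manuscript*

In 1974, G. Kreisel asked whether the numbers predicted by a physical theory must be computable [10]. R. Geroch and J. Hartle later considered how a theory could be tested if they were not [5]. K. Kelly saw that the basis theorems of recursion theory bear on these questions [8, section 4.2]. Suppose that a hypothesis specifies the entire data sequence and that a computer can refute it with certainty. If the sequence takes finitely many values, it is recursive. Otherwise it need not even be arithmetic (see also [9]). The examples, however, are trees of integers. They do not show that a finite list of differential equations can behave in this way. Kelly also left open how the basis theorems depend on background knowledge.

In this paper, I show that linear partial differential equations exhibit the phenomenon to the greatest possible extent. *A real number is hyperarithmetic if and only if it is a constant component of the only solution of some finite system*

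$$\sum_{j=1}^{4}A_j(x)\,\partial_j u+A_0(x)\,u=f\qquad\text{on }\mathbb R^4,$$

*where the entries of the matrices $A_j$ are integer polynomials of degree at most one and $f$ is an integer vector.* No boundary, growth, or regularity condition is imposed. In particular, some such system has exactly one solution, the solution is analytic, and its value at the origin encodes the set of all truths of arithmetic. A computer can nevertheless test the system.

The same numbers arise from unique smooth solutions on the sphere $S^3$, and from a single scalar equation on $S^3\times S^1$. Existence of solutions turns out to be $\Sigma^1_1$-complete, and uniqueness $\Pi^1_1$-complete. Finally, I answer Kelly's question for analytic sets of background assumptions, relative to all sufficiently strong oracles.

Earlier work on differential equations falls into two groups. The first allows arbitrary computable functions, or discontinuous functions, in the statement of the problem. Pour-El and Richards obtained a noncomputable weak solution of the wave equation from computable initial data [13]; see [1] for recent work on differential-algebraic equations. Unique solutions of computable ordinary initial value problems are computable [3], but Bournez and Gozzi obtained the halting set from discontinuous ones, and related these to transfinite computation [2]. The second group allows only polynomials, and is closer to this paper. Denef and Lipshitz proved that formal solvability of linear partial differential equations is undecidable, and gave a system with a formal power series solution but no computable one [4]. Paramonov proved undecidability for other classes of solutions [12]. I know of no earlier polynomial differential system whose unique solution fails to be arithmetic. Jeż and Okhotin proved an analogue of the characterization above for equations over sets of integers [6].

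## 1. Laws, Data Presentations, and Background Knowledge

As in [8], a ***data presentation*** is a sequence $t\in\omega^\omega$, and a ***hypothesis*** $H$ and ***background knowledge*** $K$ are subsets of $\omega^\omega$. The Gold–Putnam characterizations [8, theorem 3.1] will serve as definitions:

> $H$ is ***effectively refutable with certainty over*** $K$ $\Leftrightarrow$ $H$ agrees on $K$ with a $\Pi^0_1$ set.
>
> $H$ is ***effectively verifiable in the limit over*** $K$ $\Leftrightarrow$ $H$ agrees on $K$ with a $\Sigma^0_2$ set.

Without the word "effectively", read closed and $F_\sigma$ sets, respectively.

***Hyperarithmetic*** means $\Delta^1_1$. Computability notions apply to sequences of real or complex numbers through uniform rational approximation. A ***path*** through a tree $T\subseteq\omega^*$ is always infinite. Fix a recursive bijection $\langle\cdot,\cdot\rangle:\omega^2\to\omega$. The following classical results [15, chapters I and II] hold relative to any oracle.

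**Fact 1.1:**

(a) Each hyperarithmetic set is recursive in some $t$ that is the only path through a recursive tree.

(b) Whether a recursive tree has a path is a $\Sigma^1_1$-complete question.

Let $M$ be $\mathbb R^d$ or a product of unit spheres in $\mathbb R^d$. A ***law*** on $M$ is a finite system $Pu=f$ of linear partial differential equations in real unknowns $u=(u_1,\dots,u_k)$, whose coefficients and right-hand sides are integer polynomials. On spheres, derivatives are taken along tangent vector fields with integer polynomial coefficients. Unless otherwise stated, a ***solution*** is a $C^\infty$ solution on all of $M$.

> A law ***determines*** $\alpha\in\mathbb R$ $\Leftrightarrow$ it has exactly one solution $u$, and $u_1$ is the constant $\alpha$.
>
> $t$ ***presents*** $u$ $\Leftrightarrow$ each $t(n)$ codes a tuple $p_n$ of rational polynomials such that $|u-p_n|\le 2^{-n}$, in each component, at all points of $M$ of norm at most $n+2$.

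Call $u$ recursive, or hyperarithmetic, if it has a presentation of that kind. Let $H_L$ be the set of presentations of continuous weak solutions of the law $L$.

**Proposition 1.2:**

(a) $H_L$ is effectively refutable with certainty over $\omega^\omega$.

(b) If $L$ has exactly one solution, that solution is hyperarithmetic.

*Proof:* (a) A sequence $(p_n)$ presents some function just in case $|p_n-p_m|\le2^{-n}+2^{-m}$ on the $n$th region whenever $m\ge n$. This is a $\Pi^0_1$ condition. Fix a recursive dense sequence of test functions $\psi$. The function presented is a weak solution just in case
$$\Big|\int (p_n\cdot P^*\psi-f\cdot\psi)\Big|\le 2^{-n}\|P^*\psi\|_1$$
whenever the $n$th region contains the support of $\psi$. This is also $\Pi^0_1$.

(b) The statement that $t$ presents a smooth solution is $\Sigma^1_1$. It says that $t\in H_L$ and that there exist presentations of continuous weak derivatives of all orders. Now consider the relation "$p$ is within $2^{-n}$ of the solution on the $n$th region". By uniqueness, it can be expressed by quantifying either existentially or universally over presentations of smooth solutions, so it is $\Delta^1_1$. Choose the least such $p$ for each $n$. ■

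The converse to (b) takes three steps. Section 2 compresses infinitely many linear equations into finitely many recurrences. Section 3 turns the recurrences into differential equations. Section 4 uses the convergence of the resulting power series to take limits.

## 2. Grids and Machines

A ***form*** is a finite rational linear combination of variables $\xi_0,\xi_1,\dots$. A ***grid system*** of dimension $r$ has finitely many unknown arrays $A_k:\omega^r\to\mathbb C$ and finitely many equations of the shape

$$\sum_l c_lA_{k_l}(\mathbf n+\mathbf v_l)=0\quad\text{for all }\mathbf n\in\omega^r\text{ such that }n_j=0\text{ for each }j\in J.\tag{1}$$

Here the sum is finite, $c_l\in\mathbb Z$, $\mathbf v_l\in\omega^r$, and $J\subseteq\{1,\dots,r\}$. Let $\mathbf e_j$ be the $j$th unit vector. For a sequence $\xi$, let $[\xi]$ be the array with value $\xi_i$ at $i\mathbf e_1$ and value $0$ off the first axis.

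**Lemma 2.1:** From a recursive sequence of forms $\mu_i$, one can effectively construct a grid system with distinguished unknowns $X,Z$ such that:

(a) For each $\xi\in\mathbb C^\omega$ there is exactly one solution with $X=[\xi]$, and there are no other solutions.

(b) In this solution $Z=[z]$, where $z_i=\mu_i(\xi)$. All entries of all the arrays are uniformly computable from $\xi$, and are bounded by $4\sup_i\max(|\xi_i|,|z_i|)$.

*Proof:* Build ***terms*** from the symbols $0,\xi_i,z_i$ by repeatedly taking the average of two terms, and number the terms effectively.

Each equation $z_i=\mu_i(\xi)$ is equivalent to an equation between two terms. To see this, clear denominators and move summands so that all coefficients are positive. Write each side as a sum of single symbols, pad both sides with zeros to a common length $2^h$, and divide by $2^h$. List the resulting equations between terms.

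Now impose five conditions on sequences $\xi,z,w$:

- $w_i=0$ if term $i$ is $0$;
- $w_i-\xi_j=0$ if term $i$ is $\xi_j$;
- $w_i-z_j=0$ if term $i$ is $z_j$;
- $w_i+w_j-2w_k=0$ if term $k$ is the average of terms $i$ and $j$;
- $w_i-w_j=0$ if the equation between terms $i$ and $j$ is on the list.

Together they say exactly that $w$ lists the values of the terms and that $z_i=\mu_i(\xi)$ for all $i$. Since terms are averages, any common bound on $\xi$ and $z$ also bounds $w$.

For each $s\in\{\xi,z,w\}$, introduce arrays $s^0,s^1,s^2,s^3$. For $l=1,2,3$, impose
$$s^0(\mathbf n+\mathbf e_j)=s^0(\mathbf n+\mathbf e_1)\ \ (\text{all }j),\qquad s^l(\mathbf n+\mathbf e_j)=s^l(\mathbf n)\ \ (j\ne l),\qquad s^l=s^0\text{ on axis }l.$$
These equations say exactly that $s^0(\mathbf n)=s_{n_1+\dots+n_r}$ and $s^l(\mathbf n)=s_{n_l}$ for some sequence $s$. To obtain $X=[\xi]$, impose $X=\xi^0$ on the first axis and $X(\mathbf n+\mathbf e_j)=0$ for $j\ge2$. Obtain $Z=[z]$ in the same way.

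Each of the five conditions now says that a certain integer combination $E$ of the arrays $s^1,s^2,s^3$ vanishes whenever $(n_1,n_2,n_3)$ lies in a certain r.e. set $S$. Take a register machine [11] which, started on $(i,j,k,0,\dots,0)$, halts just in case $(i,j,k)\in S$, and which then has $i,j,k$ in its first three registers. Choose $r$ so that all five machines use only registers $1,\dots,r-1$. The last coordinate will be a clock.

Introduce an array $U_q$ for each state $q$. For the halting state, impose $U_q=E$. For every other state, impose $U_q(\mathbf n)=0$ when $n_r=0$, together with the following equations.

- If $q$ increments register $j$ and passes to $q'$:
$$U_q(\mathbf n+\mathbf e_r)=U_{q'}(\mathbf n+\mathbf e_j).$$
- If $q$ passes to $q'$ when register $j$ is zero, and otherwise decrements it and passes to $q''$:
$$U_q(\mathbf n+\mathbf e_r)=U_{q'}(\mathbf n)\ \text{ when }n_j=0,\qquad U_q(\mathbf n+\mathbf e_r+\mathbf e_j)=U_{q''}(\mathbf n).$$

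By induction on $n_r$, these equations have exactly one solution for each $E$. If the machine, started in state $q$ with registers $n_1,\dots,n_{r-1}$, halts within $n_r$ steps, then $U_q(\mathbf n)$ is the value of $E$ at the final registers. Otherwise it is $0$.

Finally, for the initial state $q$, impose $U_q(\mathbf n)=0$ when $n_4=\dots=n_{r-1}=0$. This holds just in case $E$ vanishes on $S$, which proves (a). Every entry of every array is $0$, an entry of $\xi,z,w$, or a value of some $E$, which proves (b). ■

## 3. Power Series and Laws

A ***holomorphic law*** is a finite linear system in complex variables and their holomorphic derivatives, with integer polynomial coefficients and right-hand sides. A ***formal solution*** is a solution in formal power series at the origin.

**Lemma 3.1:** From a recursive sequence of forms $\mu_i$, one can effectively construct a set $Q$ of odd positive integers containing $1$, and a first-order holomorphic law in two variables $x,y$, with coefficients of degree at most one and constant right-hand sides, such that:

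(a) The formal solutions correspond bijectively to the families $(\xi^m)_{m\in Q}$ of complex sequences with $\xi^1_0=1$ and $\xi^m_0=0$ for $m>1$.

(b) Under this correspondence, three of the unknowns satisfy
$$C=\xi^1_1,\qquad F=\sum_{m,i}\xi^m_i\frac{y^{m2^i}}{(m2^i)!},\qquad B(x,0)=\sum_{m,i}\mu_i(\xi^m)\,x^{m2^i}.$$

*Proof:* Begin with the grid system of lemma 2.1, and fold its coordinates into one by Minsky's prime coding [11]. Let $p_1=2,\dots,p_r$ be the first $r$ primes, let $\pi$ be their product, and let $Q$ be the set of positive integers prime to $\pi$. Each $N\ge1$ is uniquely of the form $m\mathbf p^{\mathbf n}=mp_1^{n_1}\cdots p_r^{n_r}$ with $m\in Q$. So a sequence $a$ with $a(0)=0$ amounts to a family of arrays $\mathbf n\mapsto a(m\mathbf p^{\mathbf n})$, one for each $m\in Q$. Call these its ***layers***.

Introduce one sequence for each unknown array. Equation (1) holds in every layer just in case
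$$\sum_lc_l\,a_{k_l}(\mathbf p^{\mathbf v_l}N)=0$$
for all $N\ge1$ divisible by no $p_j$ with $j\in J$. Splitting these $N$ into residue classes modulo $\pi$ yields finitely many recurrences

$$\sum_lc_l\,a_{k_l}(h_ln+d_l)=0\quad\text{for all }n\in\omega,\tag{2}$$

with $h_l\ge1$ and $d_l\ge0$. The requirement that $a_X(m)=0$ for $m\in Q-\{1\}$ is also a finite set of such recurrences, and we add it.

We now pass to generating functions. Let "$G\equiv G'\pmod x$" abbreviate the equation $G-G'=xV$, where $V$ is a fresh unknown, and similarly for $y$. This says that $G$ and $G'$ agree on $x=0$, and it fixes $V$ uniquely.

For each sequence $a$ and each multiplier $h$ occurring in (2), introduce unknowns $F_a,F_{a,h}$ with
$$\partial_xF_a=0,\qquad F_a\equiv0\pmod y,\qquad \partial_xF_{a,h}=\partial_y^hF_{a,h},\qquad F_{a,h}\equiv F_a\pmod x.$$
Comparing coefficients, we see that the formal solutions are exactly
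$$F_a=\sum_ja(j)\frac{y^j}{j!},\qquad F_{a,h}=\sum_{i,j}a(hi+j)\frac{x^iy^j}{i!\,j!},$$
where $a$ is any sequence with $a(0)=0$. Hence (2) is expressed by
$$\sum_lc_l\,\partial_y^{d_l}F_{a_{k_l},h_l}\equiv0\pmod y.$$

Let $F=F_{a_X}$, and impose $\partial_yF\equiv1\pmod y$, which says that $a_X(1)=1$. Lemma 2.1, applied in each layer, now gives (a).

Add unknowns $C,B$ with
$$\partial_xC=\partial_yC=0,\qquad C\equiv\partial_y^2F\pmod y,\qquad B-x\,\partial_yB=F_{a_Z}.$$
These equations have the unique formal solution $C=a_X(2)$ and

$$B=\sum_ix^i\partial_y^iF_{a_Z}=\sum_{i,j}a_Z(i+j)\frac{x^iy^j}{j!}.\tag{3}$$

So (a) is preserved and (b) holds. To make the system first order, name the intermediate derivatives by further unknowns. These too are uniquely fixed. ■

The important feature of (3) is the absence of $i!$. Convergence of $B$ is therefore a strong constraint. We consider two classes $\mathcal F$ of functions, each with an associated manifold $M$, scale $b$, and weight $\rho$.

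| $\mathcal F$ | $M$ | $b(i)$ | $\rho(N)$ |
|---|---|---|---|
| entire on $\mathbb C^2$ | $\mathbb R^4$ | $2^i$ | $2^N$ |
| holomorphic in the unit ball of $\mathbb C^2$, and $C^\infty$ on its closure | $S^3$ | $i$ | $N+1$ |

> $z$ is ***rapid*** $\Leftrightarrow$ for each $k\in\omega$ there is an integer $\kappa_k$ such that $|z_i|\le\kappa_k2^{-kb(i)}$ for all $i$.

Write $\mu(\xi)$ for the sequence $(\mu_i(\xi))_i$.

**Lemma 3.2:** For the law of lemma 3.1:

(a) If a formal solution lies in $\mathcal F$, then each $\mu(\xi^m)$ is rapid.

(b) Suppose that $\xi$ is bounded, $\xi_0=1$, and $\mu(\xi)$ is rapid. Then the formal solution with $\xi^1=\xi$ and $\xi^m=0$ for $m>1$ lies in $\mathcal F$. Its restriction to $M$ has a presentation computable from $\xi$ and $(\kappa_k)$.

*Proof:* (a) The function $B(x,0)$ is entire in the first case, and smooth on the closed unit disc in the second. Its $N$th Taylor coefficient is accordingly $O(2^{-kN})$ or $O(N^{-k})$, for each $k$. Take $N=m2^i\ge2^i$.

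(b) For $G=\sum g_{ij}x^iy^j$, put $\|G\|_k=\sum|g_{ij}|\rho(i+j)^k$. If all these norms are finite, then $G\in\mathcal F$.

By lemma 2.1(b), all the sequences $a$ are bounded. The coefficients of $F_a$ and $F_{a,h}$ are therefore $O(1/(i!\,j!))$, and their norms are finite. Let $z=\mu(\xi)$. Since $\rho(2^i)\le2\cdot2^{b(i)}$, equation (3) gives
$$\|B\|_k\le3\sum_i|z_i|\rho(2^i)^k\le3\cdot2^k\kappa_{k+1}\sum_i2^{-b(i)}\le6\cdot2^k\kappa_{k+1}.$$
The remaining unknowns arise from these and from constants by linear combination, differentiation, and exact division by $x$ or $y$. Division does not increase the norms, and $\|\partial G\|_k\le\|G\|_{k+1}$.

Thus the coefficients of every unknown, and bounds on all its norms, are computable from the stated data. The norm bounds control the truncation error on every ball in the first case, and on the closed unit ball in the second. This yields a presentation. ■

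**Lemma 3.3:** From a first-order holomorphic law in $x,y$, one can effectively construct a first-order law on $M$ whose solutions are exactly the restrictions to $M$ of its solutions in $\mathcal F$, split into real and imaginary parts. Restriction is injective. When $M=\mathbb R^4$, the degrees of the coefficients do not increase, and every distributional solution is real analytic.

*Proof:* On $\mathbb R^4=\mathbb C^2$, add the Cauchy–Riemann equations for each unknown. Their distributional solutions are the entire functions, by Weyl's lemma.

On $S^3$, use the vector fields
$$\bar D=x\partial_{\bar y}-y\partial_{\bar x},\qquad D_x=\partial_x-\bar x(\bar x\partial_{\bar x}+\bar y\partial_{\bar y}),\qquad D_y=\partial_y-\bar y(\bar x\partial_{\bar x}+\bar y\partial_{\bar y}).$$
Each annihilates $|x|^2+|y|^2$ on $S^3$, so each is tangent. By the Hartogs–Bochner theorem [14, chapter IV], the smooth functions $g$ on $S^3$ with $\bar Dg=0$ are exactly the boundary values of members of $\mathcal F$. On these, $D_x,D_y$ act as $\partial_x,\partial_y$. Also, a member of $\mathcal F$ that vanishes on $S^3$ vanishes identically. So it suffices to add $\bar Dg=0$ for each unknown $g$, and to replace $\partial_x,\partial_y$ by $D_x,D_y$.

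In both cases, take real and imaginary parts and clear denominators. ■

## 4. Limits and Trees

A ***limit system*** $\Lambda$ is a recursive double sequence of forms $\lambda_{e,n}$. The forms with a given $e$ make up ***row*** $e$.

> $\xi\in\mathbb C^\omega$ ***solves*** $\Lambda$ $\Leftrightarrow$ $\lim_n\lambda_{e,n}(\xi)=0$ for each $e$.
>
> A solution is ***normalized*** $\Leftrightarrow$ $\xi_0=1$.
>
> A solution is ***tame*** $\Leftrightarrow$ a single constant bounds all $|\xi_i|$ and all $|\lambda_{e,n}(\xi)|$, and for each $e$ there is a threshold $n_e$ such that $|\lambda_{e,n}(\xi)|\le2^{-4^{\langle e,n\rangle}}$ for all $n\ge n_e$.

The idea of the next proof is to enforce row $e$ only at distance about $2^e$ from the origin or, on the sphere, only through derivatives of order about $e$. It is related to the functional-analytic phenomenon of continuous linear injections whose inverses have high Baire class [16].

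**Proposition 4.1:** Let $M$ be $\mathbb R^4$ or $S^3$. From a limit system $\Lambda$ one can effectively construct a first-order law $L_\Lambda$ on $M$ such that:

(a) Each tame normalized solution $\xi$ of $\Lambda$ yields a solution $u^\xi$ of $L_\Lambda$, whose first component is the constant $\operatorname{Re}\xi_1$. Distinct $\xi$ yield distinct solutions, and $u^\xi$ has a presentation computable from $\xi$ and its thresholds.

(b) Each presentation of a solution of $L_\Lambda$ computes a normalized solution of $\Lambda$.

(c) If $\Lambda$ has exactly one normalized solution, then $L_\Lambda$ has at most one solution.

*Proof:* For $i=\langle e,n\rangle$, define
$$\mu_i=2^{-e\,b(i)}\lambda_{e,n}.$$
Apply lemmas 3.1 and 3.3, listing $\operatorname{Re}C$ as the first unknown.

(a) Let $\beta$ be the bound in the definition of tameness, and fix $k$. If $e\ge k$, then $2^{kb(i)}|\mu_i(\xi)|\le\beta$. If $e<k$ and $n\ge n_e$, then
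$$2^{kb(i)}|\mu_i(\xi)|\le2^{k2^i-4^i}\le2^{k^2}.$$
Only finitely many indices remain. So $\mu(\xi)$ is rapid, with constants computable from the thresholds. Apply lemma 3.2(b). The unknown $F$ distinguishes different $\xi$.

(b) Given a solution of $L_\Lambda$, each $\mu(\xi^m)$ is rapid by lemma 3.2(a). Taking $k=e+1$ in the definition of rapidity gives
$$|\lambda_{e,n}(\xi^m)|\le\kappa_{e+1}2^{-b(\langle e,n\rangle)}\longrightarrow0\qquad(n\to\infty).$$
So every $\xi^m$ solves $\Lambda$, and $\xi^1$ is normalized. The sequence $\xi^1$ can be computed from $F$ by Cauchy's formula on the circle $x=0$, $|y|=1$, which lies in $M$.

(c) By the proof of (b), $\xi^1$ is the normalized solution. For $m>1$, the sum $\xi^1+\xi^m$ is also a normalized solution, so $\xi^m=0$. Apply lemma 3.1(a). ■

Let $T$ be a recursive tree. Number the finite sequences $\sigma$ so that the empty sequence has number $0$, and use them to index both variables and rows. Define the limit system $\Lambda_T$ by

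$$\lambda_{\sigma,n}=\begin{cases}\xi_\sigma-\sum_{j<n}\xi_{\sigma*j}&\text{if }\sigma\in T,\\ \xi_\sigma&\text{if }\sigma\notin T.\end{cases}$$

A normalized solution may be pictured as a unit flow that enters at the root and is conserved at each node.

**Lemma 4.2:**

(a) For each path $t$, the indicator function $\xi^t$ of its initial segments is a tame normalized solution of $\Lambda_T$, with thresholds recursive in $t$.

(b) Each normalized solution computes a path.

(c) If $t$ is the only path, then $\xi^t$ is the only normalized solution.

*Proof:* (a) The value $\lambda_{\sigma,n}(\xi^t)$ is $1$ if $\sigma\subset t$ and $n\le t(\operatorname{length}(\sigma))$. Otherwise it is $0$.

(b) In any solution, $\xi_\sigma\ne0$ implies that $\sigma\in T$ and that $\xi_{\sigma*j}\ne0$ for some $j$. Such a $j$ can be found by a search, since being nonzero is verifiable from approximations. Start at the root and repeat.

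(c) By the same argument, every $\sigma$ with $\xi_\sigma\neq0$ extends to a path. So $\xi$ vanishes off $t$. The rows along $t$ then give $\xi_{t|k}=\xi_{t|k+1}$ for all $k$. ■

**Lemma 4.3:** Let $(g_k)$ be a bounded hyperarithmetic sequence of reals. There is a limit system with exactly one normalized solution $\xi$, such that $\xi$ is tame and $\xi_{2k+1}=g_k$ for all $k$.

*Proof:* Choose a bounded hyperarithmetic sequence of rationals $q_j$, given by their codes, with
$$|g_k-q_{\langle k,n\rangle}|\le2^{-4^{\langle3k,n\rangle}}.$$
By fact 1.1(a), some fixed oracle machine computes $(q_j)$ from a sequence $s$ such that $\{s\}$ is $\Pi^0_1$. Let $t(j)$ code the pair $(q_j,s(j))$. Then $\{t\}$ is $\Pi^0_1$: the second coordinates must form $s$, and no halting computation of the machine from them may disagree with a first coordinate.

Let $T$ be a recursive tree whose only path is $t$. For nonempty $\sigma$, let $q(\sigma)$ be the rational coded by the first coordinate of its last entry.

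Divide the even-numbered variables into two recursive families $\xi_\sigma$ ($\sigma\in\omega^*$) and $\eta_j$ ($j\in\omega$), assigning $\xi_0$ to the empty sequence. Place the rows of $\Lambda_T$ at the indices $3e+2$, and add
$$\lambda_{3j+1,n}=\eta_j-\sum_{\sigma\in\{0,\dots,n-1\}^{j+1}}q(\sigma)\,\xi_\sigma,\qquad\lambda_{3k,n}=\xi_{2k+1}-\eta_{\langle k,n\rangle}.$$

In a normalized solution, $\xi_\sigma=\xi^t_\sigma$ by lemma 4.2(c). Row $3j+1$ then forces $\eta_j=q_j$, and row $3k$ forces $\xi_{2k+1}=g_k$.

Conversely, assign these values. Row $3j+1$ equals $q_j$ for finitely many $n$ and is $0$ thereafter. Row $3k$ obeys the required estimate by the choice of the $q_j$. The remaining rows are covered by lemma 4.2(a). So these values form a tame solution. ■

## 5. Characterizations of What a Law Can Determine

Call a law on $\mathbb R^4$ ***simple*** if it is first order, its coefficients have degree at most one, its right-hand sides are constant, and all its distributional solutions are real analytic. By lemmas 3.1 and 3.3, the laws $L_\Lambda$ on $\mathbb R^4$ are simple.

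**Theorem 5.1:** Let $M$ be $\mathbb R^4$ or $S^3$. From a recursive tree $T$ one can effectively construct a first-order law $L_T$ on $M$, simple if $M=\mathbb R^4$, such that:

(a) Each path through $T$ computes a presentation of a solution, and distinct paths yield distinct solutions.

(b) Each presentation of a solution computes a path through $T$.

(c) $L_T$ has exactly one solution $\Leftrightarrow$ $T$ has exactly one path.

*Proof:* Apply proposition 4.1 to $\Lambda_T$, and use lemma 4.2. This gives (a), (b), and the implication $\Leftarrow$ of (c). The other implication follows from (a) and (b). ■

So every complete hypothesis $\{t\}$ that is effectively refutable with certainty over $\omega^\omega$ has the same computational content as the unique solution of a linear law.

**Theorem 5.2:** For $\alpha\in\mathbb R$, the following are equivalent.

(a) $\alpha$ is hyperarithmetic.

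(b) Some law determines $\alpha$.

(c) Some simple law on $\mathbb R^4$ determines $\alpha$.

(d) Some first-order law on $S^3$ determines $\alpha$.

(e) Some law on $S^3\times S^1$, consisting of one equation in one unknown, has exactly one solution, and the mean value of this solution is $\alpha$.

*Proof:* Each of (b)–(e) implies (a), by proposition 1.2(b). Given (a), apply lemma 4.3 to the constant sequence $g_k=\alpha$, so that $\xi_1=\alpha$. Proposition 4.1 yields (c) and (d), and hence (b).

(d) $\Rightarrow$ (e). Let $Pu=f$ determine $\alpha$ on $S^3$, with $k$ unknowns. Let $\theta$ be the angle on $S^1$. The equation

$$\partial_\theta\prod_{j=1}^{k-1}(\partial_\theta^2+j^2)\,U=0\tag{4}$$

says that $U=v_0+\sum_{j=1}^{k-1}(v_j\cos j\theta+v'_j\sin j\theta)$, where $v_j,v_j'$ are functions on $S^3$. Define
$$\Pi_j=\prod_{0\le l<k,\ l\ne j}\frac{\partial_\theta^2+l^2}{l^2-j^2}.$$
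Put $E_0=\Pi_0$ and, for $1\le j<k$,
$$E_j=(\cos j\theta-j^{-1}\sin j\theta\,\partial_\theta)\Pi_j,\qquad E'_j=(\sin j\theta+j^{-1}\cos j\theta\,\partial_\theta)\Pi_j.$$
These operators have rational polynomial coefficients. Given (4), they satisfy $E_jU=v_j$ and $E_j'U=v_j'$.

Consider the system consisting of (4), the equations $E_j'U=0$, and $P(E_0U,\dots,E_{k-1}U)=f$. Write it as $R_iU=f_i$. It has exactly one solution $U_*$, and the mean value of $U_*$ is $\alpha$.

Using formal adjoints for the standard volume, form the single equation
$$\sum_iR_i^*R_iU=\sum_iR_i^*f_i.$$
Its coefficients are rational polynomials, since tangent fields with rational polynomial coefficients have rational polynomial divergence. Clear the denominators. The function $U_*$ is a solution. For any solution $U$, integration by parts gives $\sum_i\|R_i(U-U_*)\|_2^2=0$. So $U$ solves the system, and $U=U_*$. ■

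With one more complex variable, the characterization extends from numbers to functions.

**Theorem 5.3:** Let $g(x)=\sum g_kx^k$ be entire. Then $g$ is a component of the unique entire solution of some holomorphic law $\Leftrightarrow$ $(g_k)$ is a hyperarithmetic sequence of reals. Three variables always suffice.

*Proof:* $\Rightarrow$ Conjugating the Taylor coefficients of a solution gives a solution, so the coefficients are real. Add the Cauchy–Riemann equations and apply proposition 1.2(b).

$\Leftarrow$ The sequence $(g_k)$ is bounded. Lemma 4.3 and the construction in proposition 4.1 give a holomorphic law in $x,y$ with exactly one entire solution. In that solution $F=\sum a(j)y^j/j!$, where $a$ is bounded and $a(2\cdot4^k)=g_k$.

Add a variable $v$, and require that $\partial_v$ annihilate all the old unknowns. Add unknowns $W,W_1,W_4$ with
$$\partial_xW=0,\qquad W\equiv F\pmod v,\qquad\partial_vW_1\equiv W_4\pmod y,$$
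$$\partial_xW_h=\partial_y^hW_h,\qquad W_h\equiv W\pmod x\qquad(h=1,4).$$
Write $W=\sum w(k,j)v^ky^j/(k!\,j!)$. As in lemma 3.1, these equations say exactly that $w(0,j)=a(j)$ and $w(k+1,j)=w(k,4j)$, and they fix $W_1,W_4$. So $w(k,j)=a(4^kj)$. Since $a$ is bounded, all three series are entire.

Finally, add unknowns $R,R',G$ with
$$\partial_yR=0,\quad R\equiv\partial_y^2W\pmod y,\quad R'-x\,\partial_vR'=R,\quad\partial_vG=0,\quad G\equiv R'\pmod v.$$
Their unique solution is
$$R=\sum_kg_k\frac{v^k}{k!},\qquad R'=\sum_{i,k}g_{i+k}\frac{x^iv^k}{k!},\qquad G=g(x).$$
These are entire because $g$ is. The quotients introduced by the congruences are entire as well. ■

## 6. Some Applications

### 6.1: A Testable Law That Predicts Arithmetic Truth

Let $\alpha=\sum3^{-n}$, where $n$ ranges over the Gödel numbers of the true sentences of arithmetic. This number is hyperarithmetic, so some simple law $L$ on $\mathbb R^4$ determines it. The hypothesis $H_L$ consists precisely of the presentations of one analytic field. By proposition 1.2(a), a computer can refute $H_L$ with certainty, with no background knowledge at all. Yet no arithmetically definable procedure can approximate the predicted value of $u_1(0)$ to arbitrary accuracy.

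Kelly calls a method ***vigilant*** if it rejects a hypothesis as soon as the data become inconsistent with it. No arithmetically definable method refutes $H_L$ both vigilantly and with certainty. For, as in [8, fact 4.2.4], such a method would compute a presentation of the solution: extend the data repeatedly by the least entry that it does not reject.

### 6.2: The Complexity of Existence and Uniqueness

**Theorem 6.2.1:** For first-order laws on $\mathbb R^4$, and also for first-order laws on $S^3$:

(a) Having a solution is $\Sigma^1_1$-complete.

(b) Having at most one solution is $\Pi^1_1$-complete. Hardness holds even for laws supplied with a recursive solution.

*Proof:* The upper bounds follow from the proof of proposition 1.2(b). Hardness in (a) follows from theorem 5.1 and fact 1.1(b).

For (b), let $T'$ consist of all finite sequences of zeros, together with the sequences $1*\sigma$ for $\sigma\in T$. The zero path gives a recursive solution of $L_{T'}$. By theorem 5.1(c), this is the only solution just in case $T$ has no path. ■

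Consequently, no criterion for solvability can be arithmetic, or even $\Pi^1_1$, in the coefficients of the law.

## 7. Characterizations of Background Knowledge

Kelly's two basis theorems say that $t$ is recursive in each of the following cases [8, theorems 4.2.1 and 4.2.2].

> (B1) $t$ has finite range and $\{t\}$ is effectively refutable with certainty.
>
> (B2) $t$ is binary and $\{t\}$ is effectively verifiable in the limit.

He asked over which $K$ they remain true. They can fail merely because $K$ contains noncomputable information, as when $K=\{t\}$. To isolate the contribution of the structure of $K$, allow both the tester and the predictor an oracle $c$. Say that a statement holds ***for all sufficiently strong*** $c$ if, for some $c_0$, it holds whenever $c$ computes $c_0$.

The answer then follows from a theorem of Hurewicz: an analytic subset of a Polish space is either $\sigma$-compact or has a relatively closed subset homeomorphic to $\omega^\omega$ [7, theorem 21.18, applied in a compactification].

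**Theorem 7.1:** Let $K\subseteq\omega^\omega$ be analytic. For all sufficiently strong $c$:

(a) If $K$ is $\sigma$-compact, $t\in K$, and $\{t\}$ is $c$-effectively verifiable in the limit over $K$, then $t$ is recursive in $c$.

(b) If $K$ is not $\sigma$-compact, then a set is hyperarithmetic in $c$ $\Leftrightarrow$ it is recursive in $c\oplus t$ for some $t\in K$ such that $\{t\}$ is $c$-effectively refutable with certainty over $K$.

*Proof:* (a) Write $K=\bigcup K_n$ with each $K_n$ compact. Let $c_0$ list, for all $n$ and $l$, the finite set of initial segments of length $l$ of members of $K_n$.

Suppose that $\{t\}=K\cap\bigcup_jS_j$, where each $S_j$ is $\Pi^0_1$ in $c$. Then $\{t\}=K_n\cap S_j$ for some $n,j$. So $t$ is the only path through a $c$-recursive tree with a $c$-recursive bound on its entries. To compute $t|l$, search for a level at which all nodes agree on their first $l$ entries. Such a level exists by König's lemma.

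(b) Let $h$ be a homeomorphism from $\omega^\omega$ onto a relatively closed subset of $K$. Choose open sets $O$ and $O_\sigma$ such that $O\cap K=K-\operatorname{rng}(h)$ and $h^{-1}(O_\sigma)=\{s:\sigma\subset s\}$. Let $c_0$ enumerate these open sets uniformly, and let $K$ be $\Sigma^1_1$ in $c_0$.

$\Rightarrow$ By fact 1.1(a), the given set is recursive in $c\oplus s$, where $s$ is the only path through a $c$-recursive tree $T$. Put $t=h(s)$. Then $t$ is the only member of $K$ outside
$$O\cup\bigcup_{\sigma\notin T}O_\sigma,$$
so $\{t\}$ is $c$-effectively refutable with certainty over $K$. Since $\sigma\subset s\Leftrightarrow t\in O_\sigma$, the sequence $s$ is recursive in $c\oplus t$.

$\Leftarrow$ The singleton $\{t\}$ is $\Sigma^1_1$ in $c$, so $t$ is $\Delta^1_1$ in $c$. ■

**Corollary 7.2:** Let $K$ be analytic. The basis theorem (B1) [(B2)] holds over $K$ for all sufficiently strong oracles $\Leftrightarrow$ the set of finite-range [binary] members of $K$ is itself verifiable in the limit over $\omega^\omega$.

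*Proof:* The set $k^\omega$ is $\Pi^0_1$. So for $t\in K\cap k^\omega$, testing $\{t\}$ over $K$ is equivalent to testing it over $K\cap k^\omega$. A subset of $k^\omega$ is $\sigma$-compact just in case it is $F_\sigma$. Apply theorem 7.1 with $k=2$ for (B2). For (B1), apply it for every $k$ and join the oracles, noting that $\bigcup_k(K\cap k^\omega)$ is $F_\sigma$ just in case each $K\cap k^\omega$ is. ■

For laws, the role of background knowledge is played by assumptions about regularity and growth. The next proposition marks the limits of the results in section 5. Its arguments are standard ones.

**Proposition 7.3:** In each of the following cases, the solution mentioned is recursive.

(a) A law on $S^3$ has exactly one real analytic solution, or exactly one weak solution in the Sobolev space $W^{s,2}$ for a given integer $s\ge2$.

(b) A holomorphic law has exactly one entire solution, and this solution is bounded by a recursive function of the radius.

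(c) A holomorphic law in one variable has exactly one entire solution.

(d) A law on $\mathbb R^d$ with constant coefficients has exactly one solution.

(e) A law $Pu=f$ on a compact $M$ has exactly one solution, and $P$ has closed range in $C^\infty$.

*Proof:* Suppose that a product of recursively bounded intervals contains exactly one point satisfying a recursive list of effectively closed conditions. Then that point is recursive. For by compactness, finitely many of the conditions confine any given coordinate to a small interval, and they can be found by a search.

(a) Expand $u=\sum_lu_{(l)}$ in spherical harmonics, where $l$ is the degree. Since $P^*$ preserves polynomials, the law is a recursive list of finite linear equations in the coefficients of this expansion. For a sufficiently large integer $n$, add the conditions
$$\|u_{(l)}\|_2\le n(1+1/n)^{-l}\qquad\text{or}\qquad\sum_l(l+1)^{2s}\|u_{(l)}\|_2^2\le n,$$
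respectively. They hold for the solution and imply membership in the stated class. So the coefficients are recursive. With normalized volume, $\sup|u_{(l)}|\le(l+1)\|u_{(l)}\|_2$, so the same conditions bound the truncation error.

(b) Argue in the same way with Taylor coefficients, using the Cauchy estimates supplied by the bound.

(c) The algebra $\mathbb Q[x]\langle\partial\rangle$ is a left and right Ore domain. Over its skew field of fractions, the matrix $P$ has either a nonzero right null vector or a left inverse.

In the first case, clearing denominators gives a nonzero column $R$ of differential operators with $PR=0$. Then $u+Rp$ is a second solution for a suitable polynomial $p$, which is impossible. In the second case, clearing denominators shows that each $u_j$ satisfies a nontrivial scalar linear equation with polynomial coefficients and polynomial right-hand side. Gronwall's inequality along rays gives $|u_j(x)|\le\exp(n|x|^n+n)$ for some $n$. Apply (b).

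(d) Derivatives of $u$ of order greater than $\deg f$ solve the homogeneous system, so they vanish. Hence $u$ is a polynomial. Its coefficients are the unique solution of a finite rational linear system.

(e) By the open mapping theorem, there are $n,m$ such that $\sup|v|\le n\|Pv\|_{C^m}$ for all smooth $v$. Rational polynomials are dense in $C^\infty(M)$. So to approximate $u$, search for a tuple $p$ of them with $\|Pp-f\|_{C^m}$ small. ■

By (c) and (d), neither the two complex variables nor the coefficient degree one in our construction can be lowered. By (a), the dependence on background knowledge is not monotone. On $S^3$, uniqueness among analytic fields guarantees computable predictions, and so does uniqueness in $W^{s,2}$. Uniqueness among smooth fields, a class lying between these two, permits every hyperarithmetic prediction.

## 8. Conclusion

The numbers determined by linear differential laws are exactly the hyperarithmetic numbers, and holomorphic laws determine exactly the entire functions with hyperarithmetic sequences of real coefficients. So the gap that Kelly found between testing a theory and deriving its predictions occurs, at full width, for finite systems of linear equations. For analytic background knowledge and sufficiently strong oracles, the gap closes just in case that knowledge is $\sigma$-compact.

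The laws constructed here are artificial, and those on $\mathbb R^4$ are overdetermined. By proposition 7.3(e), the nonrecursive examples on compact manifolds cannot be well posed in Hadamard's sense. I have not settled whether the same behavior occurs for an unconstrained evolution equation $\partial_tu=Pu$ with polynomial coefficients and polynomial initial data.
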